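# OPTIMALITY OF HONEYCOMB DESIGNS FOR TOTAL EFFECTS

Claude

*Autonomous unpublished manuscript*

We study designs for total effects when each block is a square array of $k$ plots and each plot is affected by its four neighbors. For large blocks and enough treatments, we show that the greatest trace of the information matrix, per block, is $k-\{(405/32)^{1/3}+o(1)\}k^{2/3}$. No restriction is placed on the competing designs. The bound is attained by sowing the treatments in irregular hexagons of an explicit shape, together with one small checkerboard. We also give the sharp result when the number of treatments grows slowly, and exact universally optimal designs for one-sided neighbor effects. The main tool is a honeycomb inequality for an octagonal norm, in which the cells may have any shapes and any areas.

**1. Introduction.** A variety or a pesticide chosen in a field trial is later used on whole fields, where it is surrounded by itself. The quantity to estimate is therefore its *total effect*, obtained by adding all its neighbor effects to its direct effect.

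Bailey and Druilhet (2004) studied this problem for linear blocks of length $k$. They proved that neighbor-balanced designs are universally optimal if self neighbors are forbidden. They also found that, for long blocks and one-sided effects, it is about twice as efficient to sow some $\sqrt{2k}$ treatments in unbroken runs. For two-sided effects, Druilhet and Tinsson (2012) computed the optimal designs for $k\le12$, and Kong, Zhang and Zheng (2022) treated all $k$.

Roots, spores and sprays, however, spread in both directions of a field. For two-dimensional blocks, see Langton (1990) for neighbor-balanced designs and Hedayat, Xu and Zheng (2017) for optimality for direct effects. For total effects, Leung (2022) gives optimal rates for cluster-randomized designs in a nonparametric model. We know of no result that identifies a best layout for total effects in two dimensions. The new difficulty is that a run is described by its length, whereas a patch has a shape, and the patches must fit together.

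We solve this problem asymptotically for the four-neighbor model (Theorem 6). It leads to the minimization of an anisotropic boundary length plus the sum of the squared areas of the patches. The best single patch is an octagon, which does not tile the plane, so the isoperimetric inequality gives the wrong constant. A honeycomb theorem is needed instead.

Hales (2001) proved the honeycomb theorem for Euclidean length and equal areas. For other norms, Lángi and Wang (2024) and Wang (2026) have results for convex cells of equal area. Our patches need not be convex, connected or equal, and Proposition 3 supplies the sharp inequality in that generality. Its proof uses Hales's idea of moving truncated areas across edges and charging each cell for its number of sides. It also meets the obstacle found by Lángi and Wang for the regular octagon: the best pentagon and the best heptagon have, on average, a shorter perimeter than the best hexagon. We overcome this with an anisotropic form of von Neumann's (1952) relation between pressures and numbers of sides.

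**2. The planar designs and their models.** There are $t$ treatments and $b$ blocks, each with $m\times m$ inner plots, and $k=m^2$. Designs are circular in both directions: a border plot repeats the treatment at the opposite end of its row or column, and is not measured. Thus block $u$ carries a *layout* $l_u:\mathbb Z_m^2\to\{1,\dots,t\}$.

Put $e_1=(1,0)$ and $e_2=(0,1)$. The responses are uncorrelated, have equal variances and satisfy
$$\mathbb E(Y_{u,z})=\beta_u+\sum_{g\in N}\tau^{(g)}_{l_u(z+g)},\qquad z\in\mathbb Z_m^2 .$$
Here $\beta_u$ is a block effect, $\tau^{(0)}$ is the vector of direct effects and the other $\tau^{(g)}$ are vectors of neighbor effects. We consider three models:

$(\mathcal M1)$ $\quad N=\{0,-e_1,-e_2\}$;

$(\mathcal M2)$ $\quad N=\{0,e_1,-e_1,e_2,-e_2\}$;

$(\mathcal M3)$ $\quad$ as $(\mathcal M2)$, with the four vectors of neighbor effects equal.

DEFINITION 1. The vector of *total effects* is $\phi=\sum_{g\in N}\tau^{(g)}$. Its information matrix in a design $d$ is written $C_d$.

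DEFINITION 2. A *symmetric design generated by a layout* $l$ has one block $\pi\circ l$ for each $\pi$ in a doubly transitive group of permutations of the treatments.

If $t$ is a prime power, the affine group gives such a design with $b=t(t-1)$.

DEFINITION 3. Let $m=3sw$, with $s$ and $w\ge2$ positive integers. The set
$$\{(i,j):\ 0\le i<2s,\ 0\le j<2s,\ s\le i+j<3s\}$$
has $3s^2$ plots, and its translates by the lattice generated by $(s,s)$ and $(2s,-s)$ partition $\mathbb Z_m^2$. The *lattice layout* gives different treatments to these $3w^2$ translates.

For the four-neighbor models we use the hexagon $\mathcal H$ with vertices $(\pm4,0)$ and $(\pm1,\pm3)$. Its area is 30 and it tiles the plane by translation.

DEFINITION 4. Let $v$ be a large integer with $v^3\le32k/15$, and put $r=\{k/(30v)\}^{1/2}$. A *honeycomb layout* with $v$ treatments is built as follows.

1. From a lattice tiling by $r\mathcal H$, keep the tiles inside the left half of the block. Do the same in the right half with the tiling turned through a right angle. Each tile has its own treatment, applied to the plots centered in it, with ties broken arbitrarily.
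2. List the other plots according to the nearest side of their half, and then by position along that side. Cut the list into parts as equal as possible, one for each unused treatment among the $v$.
3. Inside one tile choose a square of side $\lfloor(vr/2)^{1/2}\rfloor$. Give alternate plots of it, as on a checkerboard, the treatment of another tile.

The checkerboard fits, because $v\le8r$ and $r\mathcal H$ contains a square of side $4r$.

**3. Some preliminary results.** Let $Q_t=I_t-t^{-1}J_t$, where $J_t$ is the matrix of ones. For a layout $l$, let $n_i$ be the number of plots with treatment $i$, and let $D(h)$ be the number of plots $z$ with $l(z)\ne l(z+h)$. A *weight vector* is a real vector $x=(x_g)_{g\in N}$ with sum 1. Under $(\mathcal M3)$ it must also have the form $x(a)=(1-4a,a,a,a,a)$. Define the *loss*
$$f_l(x)=\sum_{g,h\in N}x_gx_hD(g-h)+\frac1k\sum_in_i^2 .$$

The first lemma is the reduction of Kushner (1997) and Kunert and Martin (2000), adapted to our models.

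LEMMA 1. *For every design $d$ and weight vector $x$, $\operatorname{tr}(C_d)\le\sum_u\{k-f_{l_u}(x)\}$. If $d$ is a symmetric design generated by $l$, then*
$$C_d=b\,\{k-\max_xf_l(x)\}\,Q_t/(t-1).$$

PROOF. Let $T_{ug}$ be the incidence matrix of $\tau^{(g)}$ in block $u$, and put $C_{gh}=\sum_uT_{ug}'Q_kT_{uh}$. Then $C_d$ is the minimum, in the Loewner order, of $\sum_{g,h}X_g'C_{gh}X_h$ subject to $\sum_gX_g=I_t$ [Pukelsheim (1993), Chapter 3]. Under $(\mathcal M3)$ the four $X_g$ with $g\ne0$ are equal. In each block,
$$c_{gh}:=\operatorname{tr}(T_{ug}'Q_kT_{uh})=k-D(g-h)-k^{-1}\sum_in_i^2 .$$
Taking $X_g=x_gI_t$ gives the inequality.

In a symmetric design, $C_{gh}$ is completely symmetric with zero row sums, so $C_{gh}=bc_{gh}Q_t/(t-1)$. Let the weight vector $x$ minimize the nonnegative form $\sum x_gx_hc_{gh}$, and write $X_g=x_gI_t+Z_g$. The cross terms vanish because $x$ is stationary, so the minimum is at $Z_g=0$. $\square$

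PROPOSITION 2 [Kiefer (1975)]. *A design whose information matrix is completely symmetric and has the largest trace in a class of designs is universally optimal in that class.*

For the four-neighbor models put
$$D_1=D(e_1)+D(e_2),\quad D_2=D(e_1+e_2)+D(e_1-e_2),\quad D_3=D(2e_1)+D(2e_2).$$
Then
$$f_l(x(a))=4a(1-4a)D_1+4a^2D_2+2a^2D_3+\frac1k\sum_in_i^2. \tag{1}$$
At $a=1/4$, and in diagonal coordinates, the boundary terms correspond to the norm
$$\sigma(\xi)=|\xi_1|+|\xi_2|+\tfrac12|\xi_1+\xi_2|+\tfrac12|\xi_1-\xi_2|=2\max_i|\xi_i|+\min_i|\xi_i| .$$
Write $P(E)$ for the perimeter of a planar set $E$ measured with $\sigma$, and $|E|$ for its area. For disjoint sets $E_1,\dots,E_M$, the total length of the boundaries, with shared parts counted once, is
$$L=\tfrac12\Big\{\sum_iP(E_i)+P\Big(\bigcup_iE_i\Big)\Big\}.$$

PROPOSITION 3. *Any disjoint sets $E_1,\dots,E_M$ of finite area and finite perimeter satisfy*
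$$L+\frac1{30}\sum_i|E_i|^2\ \ge\ \frac32\sum_i|E_i| .$$

The constant is sharp. Indeed, the hexagon with vertices $\pm(2,2)$, $\pm(2,-1)$, $\pm(1,-2)$ tiles the plane and has area 15 and perimeter 30. It is $\mathcal H$ in diagonal coordinates.

LEMMA 4. *Fix $\eta>0$. If $r\to\infty$ and $r/m\to0$, then, uniformly over all layouts and all $t$,*
$$\eta D_1+\frac{D_2}4+\frac{D_3}8+\frac1{240r^3}\sum_in_i^2\ \ge\ \Big\{\frac38-o(1)\Big\}\frac kr .$$

Both results are proved in the Appendix.

**4. Optimality of honeycomb designs for total effects.** The first theorem is exact. It is the easier one, because under $(\mathcal M1)$ the best single patch does tile the plane. The second is our main result.

THEOREM 5. *Consider model $(\mathcal M1)$ with $m=3sw$ and $w\ge2$. Suppose that either $2w^2\le3s$ and $t=3w^2$, or $2w^2=3s$ and $t\ge3w^2$. Then a symmetric design $d^*$ generated by the lattice layout is universally optimal for total effects among all designs of the same size, and $\operatorname{tr}(C_{d^*})=b(k-3s^2-4sw^2)$.*

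THEOREM 6. *Consider model $(\mathcal M2)$ or $(\mathcal M3)$, and put $v=\min\{t,(32k/15)^{1/3}\}$. For every $\varepsilon>0$, the following hold whenever $k$ and $t$ are both large enough.*

1. *Every design $d$, with any number $b$ of blocks, satisfies*
$$\operatorname{tr}(C_d)\le b\Big\{k-\frac kv-(1-\varepsilon)\sqrt{15kv/8}\Big\}.$$
2. *If $d^*$ is a symmetric design generated by a honeycomb layout with $\lfloor v\rfloor$ treatments, then $C_{d^*}$ is completely symmetric and*
$$\operatorname{tr}(C_{d^*})\ge b\Big\{k-\frac kv-(1+\varepsilon)\sqrt{15kv/8}\Big\}.$$

*In particular, if $t\ge(32k/15)^{1/3}$, then*
$$\sup_d\ b^{-1}\operatorname{tr}(C_d)=k-\{(405/32)^{1/3}+o(1)\}\,k^{2/3}.$$

REMARK. The harmonic mean, geometric mean and minimum of the $t-1$ nontrivial eigenvalues of $C_d$ are at most $\operatorname{tr}(C_d)/(t-1)$, with equality for $d^*$. So Theorem 6 gives the optimal values of the A-, D- and E-criteria to the same accuracy.

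PROOF OF THEOREM 5. Join plots that differ by $\pm e_1$, $\pm e_2$ or $\pm(e_1-e_2)$. This gives a triangular lattice on the torus. For a set $E$ of $n$ plots, let $B$ be the number of pairs $(z,h)$ with $z\in E$, $z+h\notin E$ and $h\in\{e_1,e_2,e_1-e_2\}$. We claim that
$$3s^3B+n^2-9s^2n\ge0. \tag{2}$$
Since $B$ is additive over components, we may assume that $E$ is connected. We may also assume that $0<n<9s^2$.

If $E$ contains a noncontractible closed walk, it meets all $m$ lattice lines in two of the three directions. In each direction at most $n/m$ lines lie wholly in $E$. Hence $B\ge2(m-n/m)\ge6s(w-1/w)\ge9s$, and (2) follows.

Otherwise $E$ lifts to the planar triangular lattice, where $n$ points span at most $3n-\sqrt{12n-3}$ edges [Harborth (1974)]. So $B^2\ge12n-3$. Put $\psi(y)=9s^4y(y-1)^2(y+2)$.

If $B^2\ge12n$, write $n=3s^2y^2$ with $y>0$; the left side of (2) is then at least $\psi(y)\ge0$. If not, reduction modulo 12 shows that $B^2=12n-3$, so $B$ is an odd multiple of 3. Put $y=B/(6s)$. Both $y$ and $|y-1|$ are at least $1/(2s)$, and the left side of (2) is at least $\psi(y)-9s^2/4$. This is nonnegative, since $y(y+2)\ge1$ for $y\ge1/2$ and $(y-1)^2(y+2)\ge1/2$ for $y\le1/2$. Thus (2) holds.

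Put $\lambda=2/(27s^3)$. Then $\lambda\le1/k$, with equality when $2w^2=3s$. If $t=3w^2$, then $\sum n_i^2\ge3s^2k$. Multiply (2) by $\lambda$ and sum over the treatments. For $x=(1/3,1/3,1/3)$ and any layout, under either hypothesis,
$$f_l(x)\ge\frac{2k}{3s}+\Big(\frac1k-\lambda\Big)3s^2k=4sw^2+3s^2 .$$
In the lattice layout, $D(h)=6sw^2$ in all three directions. Its loss is therefore greatest at this same $x$, where it equals $4sw^2+3s^2$. Lemma 1 and Proposition 2 complete the proof. $\square$

PROOF OF THEOREM 6. Consider any sequence with $k,t\to\infty$, and put $r=\{k/(30v)\}^{1/2}$. Then $r\to\infty$, $r/m\to0$ and
$$\sqrt{15kv/8}=\frac k{4r}=\frac{15}2\,vr .$$

For part 1, put $\lambda=1/(240r^3)$. The definition of $v$ gives $\lambda\le1/k$, with equality unless $v=t$. If $v=t$, then $\sum n_i^2\ge k^2/v$. In both cases
$$\Big(\frac1k-\lambda\Big)\sum_in_i^2\ge\Big(\frac1k-\lambda\Big)\frac{k^2}v=\frac kv-\frac k{8r}.$$
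Fix $0<a<1/4$. By (1) and Lemma 4 with $\eta=(1-4a)/(4a)$, every layout satisfies
$$f_l(x(a))\ge16a^2\Big\{\frac38-o(1)\Big\}\frac kr+\frac kv-\frac k{8r}.$$
Take $a$ close to $1/4$ and apply Lemma 1.

For part 2 we may assume that $v$ is an integer. Indeed, rounding occurs only when $v=(32k/15)^{1/3}$, and then it changes the bound by $O(k^{1/3})$ per block.

Each half of the block contains $v/2-O(\sqrt v)$ tiles, each with $k/v+O(r)$ plots. The checkerboard changes $O(vr)$ plots. So the absolute deviations of the $v$ replications from $k/v$ have sum $O(vr)$, and
$$k^{-1}\sum_in_i^2=k/v+O(v^2r^2/k)=k/v+o(vr).$$

A tile in the left half meets $6r+O(1)$ rows, $8r+O(1)$ columns and $8r+O(1)$ diagonals of each slope. In the right half, rows and columns are exchanged. The plots of step 2 lie in eight strips of width $O(r)$, which are cut $O(\sqrt v)$ times. They contribute $O(m)=o(vr)$ to each relevant $D(h)$. The checkerboard adds $\{1/2+o(1)\}vr$ to each $D(e_i)$, and only $O(\sqrt{vr})$ to $D(e_1\pm e_2)$ and $D(2e_i)$. Hence $D(h)/(vr)\to\Delta(h)$, where
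$$\Delta(0)=0,\qquad\Delta(e_i)=15/2,\qquad\Delta(e_1\pm e_2)=8,\qquad\Delta(2e_i)=14 .$$

Consider the quadratic form $\sum x_gx_h\Delta(g-h)$. At $x=x(1/4)$ we have $\sum_hx_h\Delta(g-h)=15/2$ for all five $g$. So this weight vector is stationary, with value $15/2$. The vectors
$$(0,1,-1,0,0),\quad(0,0,0,1,-1),\quad(0,1,1,-1,-1),\quad(-4,1,1,1,1)$$
are orthogonal for the form, and have values $-28$, $-28$, $-8$ and $-120$. Thus the form is negative definite on vectors with sum zero, and the maximum over weight vectors is continuous in the coefficients near $\Delta$. Therefore
$$\max_xf_l(x)=k/v+\{15/2+o(1)\}vr,$$
and Lemma 1 gives part 2.

Finally, if $v^3=32k/15$, then $k/v+\sqrt{15kv/8}=3k/v=(405/32)^{1/3}k^{2/3}$. $\square$

**5. Efficiency of other designs.** Suppose that no treatment occurs twice in any set $z+N$, as in a binary neighbor-balanced design. Equal weights in Lemma 1 give $\operatorname{tr}(C_d)\le bk/5$ under $(\mathcal M2)$ or $(\mathcal M3)$. The efficiency factor of such a design is thus at most $1/5+o(1)$.

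Designs with many large regular patches have efficiency tending to 1, so we compare them by their loss $k-b^{-1}\operatorname{tr}(C_d)$. Take model $(\mathcal M3)$, enough treatments, and a symmetric design whose patches have a fixed shape and area $A$. Maximizing (1) over $a$ gives a loss asymptotic to $k\sqrt{\rho/A}+A$, where $\rho$ depends only on the shape. For the best $A$ this is $3(\rho/4)^{1/3}k^{2/3}$. In Table 1, areas are in units of $r^2$ and counts in units of $r$, where $r$ is the scale of the patch.

TABLE 1

| Patch | Area | $(D_1,D_2,D_3)$ per patch | Maximizing $a$ | $\rho$ | Loss$/k^{2/3}$ |
|---|---|---|---|---|---|
| Square | 1 | $(2,4,4)$ | $1/2$ | 4 | 3 |
| Diamond | 2 | $(4,4,8)$ | $1/4$ | 2 | 2.381 |
| $\mathcal H$ alone | 30 | $(14,16,28)$ | $7/26$ | 1.894 | 2.338 |
| $\mathcal H$ with checkerboard | 30 | $(15,16,28)$ | $1/4$ | $15/8$ | 2.330 |

Square patches lose about 29% more than is necessary, and diamonds about 2% more. The checkerboard helps to separate direct from neighbor effects, which moves the maximizing $a$ to $1/4$. Alternating sequences play a similar part in the linear designs of Kong, Zhang and Zheng (2022).

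Theorem 6 is asymptotic. It does not assert that the honeycomb is the only asymptotically optimal layout, and it does not determine exact optima for small blocks or fixed $t$.

## APPENDIX

Notation introduced here is local to the Appendix.

PROOF OF LEMMA 4. Suppose that, along some sequence, the left side is at most $(3/8-\varepsilon)k/r$. Fix $R>3/\varepsilon$. The block contains $\{1-o(1)\}k/(Rr)^2$ disjoint square windows of side $\lceil Rr\rceil$. Evaluate the left side in each window, counting only plots and pairs inside it. These values sum to at most the value for the block. So some window has value at most $\{3/8-\varepsilon+o(1)\}R^2r$.

Shrink that window by the factor $r$, so that it covers $\Omega=(0,R)^2$. Let $E_1^r,E_2^r,\dots$ be the parts of $\Omega$ occupied by the treatments, in decreasing order of area. The term $\eta D_1$ bounds the sum of their perimeters, so $\sum_i|E_i^r|^{1/2}\le C$ by the isoperimetric inequality. Hence $\sum_{i>M}|E_i^r|\le CR/\sqrt M$. By compactness of sets of bounded perimeter [Ambrosio, Fusco and Pallara (2000)], along a subsequence each $E_i^r$ converges in measure to a set $E_i$. The tail bound shows that the $E_i$ partition $\Omega$.

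For $h\in\mathbb Z^2$, the quotients $r\{1_{E_i^r}(\cdot+h/r)-1_{E_i^r}\}$ converge to $\partial_h1_{E_i}$ as distributions on $\Omega$. Lower semicontinuity of total variation and Fatou's lemma give, for the counts in the window,
$$\liminf D(h)/r\ge\tfrac12\sum_i|\partial_h1_{E_i}|(\Omega).$$

Take coordinates in the basis $e_1+e_2$, $e_1-e_2$, and mark images by a prime. Areas are halved, and the four vectors in $D_2$ and $D_3$ become $(1,0)$, $(0,1)$ and $(1,\pm1)$. So the value of the window, divided by $r$, has lower limit at least
$$\frac12\Big\{\frac12\sum_iP(E_i';\Omega')+\frac1{30}\sum_i|E_i'|^2\Big\},$$
where $P(\cdot\,;\Omega')$ is perimeter inside $\Omega'$.

The sets $E_1',\dots,E_M'$ have $L\le\frac12\sum_{i\ge1}P(E_i';\Omega')+P(\Omega')$. Also $P(\Omega')=6R$ and $|\Omega'|=R^2/2$. By Proposition 3, with $M\to\infty$, the last display is at least $3R^2/8-3R$. This contradicts $R>3/\varepsilon$. $\square$

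We turn to Proposition 3. The norm $\sigma$ is the support function of the octagon $W$ with vertices $(\pm1,\pm2)$ and $(\pm2,\pm1)$, and $|W|=14$. It is invariant under the symmetries of the square, so it can be applied to tangents or to normals. Lengths are measured with $\sigma$ unless otherwise stated.

Let $Q$ be a convex polygon with half-perimeter $q$, and let $Q^*$ be the polygon circumscribed about $W$ with the same outer normals. The mixed area of $Q$ and $Q^*$ is $q$. So Minkowski's inequality gives, as in Chakerian (1960),
$$q^2\ge|Q|\,|Q^*|\ge14|Q|. \tag{3}$$

The signed area of a closed polygon does not decrease when its sides are rearranged into convex order. Indeed, in an order that maximizes the signed area, exchanging two consecutive runs of sides shows that no three vertices occur clockwise. By (3) and approximation, a closed curve of length $\ell$ therefore encloses signed area at most $\ell^2/56$.

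NOTATION 1. Consider a closed curve of length $2p$, made of $n\ge2$ arcs of class $C^1$, each with distinct ends. Arc $e$ has length $\ell_e$ and chord vector $h_e$, and $y_e$ is the signed area enclosed by the arc followed by its reversed chord. Put $Y=\sum|y_e|$. Let $Q$ be the convex polygon with sides $h_e$, and put $B=|Q|$.

LEMMA 7. *We have $\ell_e^2\ge28|y_e|$ and $p^2\ge14(B+Y)$. For $n\le7$ we also have $p^2\ge aB+cY$, where*
$$(a,c)=\begin{cases}(18,0),&n\le3,\\ (16,2),&n=4,\\ (18-n/2,\,1),&n=5,6,7.\end{cases}$$

PROOF. An arc and its half-turn about the midpoint of its chord form a closed curve of length $2\ell_e$ and signed area $2y_e$. This gives the first inequality. For the second, attach the arcs to $Q$, applying a half-turn to those with $y_e<0$.

Let $\omega_1,\dots,\omega_4$ be the ranges of $\xi_1$, $\xi_2$, $\xi_1+\xi_2$ and $\xi_1-\xi_2$ on $Q$. The half-perimeter $q\le p$ of $Q$ satisfies
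$$q=\omega_1+\omega_2+\tfrac12(\omega_3+\omega_4)\ge2\sqrt{\omega_1\omega_2}+\sqrt{\omega_3\omega_4}. \tag{4}$$
If $n\le3$, then $\omega_1\omega_2\ge2B$ and $\omega_3\omega_4\ge4B$. Hence $q^2\ge(2\sqrt2+2)^2B\ge18B$.

Now let $4\le n\le7$, and suppose that $p^2<aB+cY$. Since $p^2\ge14(B+Y)$, we get $Y<B/6$, and so
$$0<14B\le q^2\le p^2<16.4B. \tag{5}$$
Let $\alpha_e\ge\beta_e$ be the absolute values of the coordinates of $h_e$. Put $r_e=\beta_e(\alpha_e-\beta_e)/2$ and $R=\sum r_e$. We obtain a contradiction by proving
$$p^2-q^2\ge c(Y-R)\qquad\text{and}\qquad q^2\ge aB+cR. \tag{6}$$

*The first inequality in (6).* By symmetry take $h_e=(\alpha,\beta)$, and put $x=\ell_e-\sigma(h_e)$. Let the total variations of $\xi_2$ and $\xi_1-\xi_2$ along the arc be $\beta+X_1$ and $\alpha-\beta+X_2$. Then $X_1,X_2\ge0$ and $X_1+X_2/2\le x$. The signed area of a closed curve is at most a quarter of the product of its total variations in these two coordinates. For the doubled arc this gives
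$$2|y_e|\le(\beta+X_1)(\alpha-\beta+X_2)\le2r_e+x\max(\alpha-\beta,2\beta)+x^2/2 .$$
The maximum is at most $2\sigma(h_e)/3\le2q/3$, and the numbers $x$ sum to $2(p-q)$. Hence
$$2(Y-R)\le(p-q)(2p-2q/3)\le p^2-q^2,$$
because $p\le5q/3$ by (5). As $p\ge q$, this covers $c=1$ as well as $c=2$.

*The second inequality in (6) for $n=4$.* On each side of $Q$ erect the outer right triangle with legs parallel to the axes. These triangles have disjoint interiors and lie in the bounding rectangle. Doing the same with the diagonal axes, we get
$$\omega_1\omega_2\ge B+U,\qquad\omega_3\omega_4\ge2(B+V),$$
where $U=\sum\alpha_e\beta_e/2$ and $V=\sum(\alpha_e^2-\beta_e^2)/4$. The area of a quadrilateral is at most a quarter of the sum of its squared Euclidean sides. So
$$U+V=\tfrac14\sum(\alpha_e^2+\beta_e^2)+R\ge B+R .$$
The resulting lower bound in (4) is increasing and concave in $(U,V)$. It is therefore at least its value at $(0,B+R)$ or at $(B+R,0)$. These give $q^2\ge16B+2R$ and $q^2\ge18B+4R$, respectively.

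*The second inequality in (6) for $n=5,6,7$.* Put $\mu_e=\beta_e/\alpha_e$ and
$$u(\mu)=\frac{1-\mu}2,\qquad v(\mu)=\min\Big\{\frac12,\frac{2\mu}{1+2\mu}\Big\},\qquad S(\mu)=u(\mu)+v(\mu)-\frac12 .$$
We first show that
$$|Q^*|\ge18-n/2+\sum_eS(\mu_e). \tag{7}$$

The eight side normals of $W$ divide the directions into sectors, each lying between an axis and a diagonal. Give these normals the successive values $0,1/2,1,\dots$, so that a full turn adds 4. A direction $\nu$, whose absolute coordinates have ratio $\mu\le1$, splits its sector in two. Give weight $v(\mu)$ to the part next to the axis and $u(\mu)$ to the part next to the diagonal. Let $\Theta^+(\nu)$ be the value at the start of the sector plus the weight of the first part. Let $\Theta^-(\nu)$ be the value at the end minus the weight of the second part. Then $\Theta^+-\Theta^-=S(\mu)$, and at a side normal of $W$ both equal its value.

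The set $Q^*\setminus W$ has one piece for each pair $\nu,\nu'$ of consecutive normals of $Q$, repetitions included. Call its area $K(\nu,\nu')$. Inequality (7) follows by summing
$$K(\nu,\nu')+\tfrac12\ge\Theta^+(\nu')-\Theta^-(\nu). \tag{8}$$
To prove (8), let $\mu,\mu'$ be the two ratios, and consider which side normals of $W$ lie strictly between $\nu$ and $\nu'$.

1. *None.* The right side is at most $1/2$, because $u,v\le1/2$.
2. *One diagonal.* Then $K=(1-\mu)(1-\mu')/\{2(1-\mu\mu')\}\ge u(\mu)+u(\mu')-1/2$.
3. *One axis.* Then $K=2/(1/\mu+1/\mu')$. Put $x=\max(2,1/\mu)$ and $x'=\max(2,1/\mu')$. Convexity of the reciprocal gives
$$v(\mu)+v(\mu')=\frac2{x+2}+\frac2{x'+2}\le\frac24+\frac2{x+x'}\le\frac12+K .$$
4. *An axis and a diagonal,* say in that order. Then
$$K=u(\mu')+\frac{(3-\mu')^2\mu}{2(1+\mu\mu')}\ge u(\mu')+v(\mu),$$
while the right side of (8) is $v(\mu)+1/2+u(\mu')$.
5. *Three or more.* Insert the middle one, $\nu''$, of three consecutive ones. Its supporting line cuts off at least the triangle formed by a side of $W$ and the extensions of the two adjacent sides. That triangle has area $1/2$ or 1. So $K(\nu,\nu')\ge K(\nu,\nu'')+K(\nu'',\nu')+1/2$, and (8) follows by induction.

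Next, $S(\mu)\ge4\mu(1-\mu)/(2+\mu)^2$. For $\mu\ge1/2$ this follows from $(2+\mu)^2\ge8\mu$. For $\mu\le1/2$ it follows from
$$(3-2\mu)(2+\mu)^2\ge12>9\ge8(1-\mu)(1+2\mu).$$
The sides of $Q$ other than $h_e$ form an arc that encloses area $B$ with its chord. Doubling this arc gives $\sigma(h_e)\le2q-\sqrt{28B}$, so $\sigma(h_e)^2\le8B$ by (5). Thus
$$r_e=\frac{\sigma(h_e)^2\mu_e(1-\mu_e)}{2(2+\mu_e)^2}\le B\,S(\mu_e).$$
Now (3) and (7) give $q^2\ge(18-n/2)B+R$. $\square$

PROOF OF PROPOSITION 3. Put $g(A)=A^2/30-3A/2$ for $A\le45/2$, and $g(A)=g(45/2)$ for larger $A$. This function is convex, of class $C^1$, and nowhere greater than $A^2/30-3A/2$. It is enough to prove $L+\sum g(|E_i|)\ge0$. Suppose that this fails for some $M$ sets.

*Step 1: a minimizing configuration.* Choose a smooth norm $\tilde\sigma\ge\sigma$, invariant under quarter turns, whose unit circle has positive curvature. Write $\tilde L$ for the corresponding length. Take $\tilde\sigma$ so close to $\sigma$ that $\tilde L+\sum g(|E_i|)$ is still negative, and that the approximation in Step 2 holds.

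We use two known facts about such a norm. For any prescribed areas, there is a bounded family of sets minimizing $\tilde L$ [Almgren (1976); Morgan, French and Greenleaf (1998)]. The boundary of any such family consists of finitely many $C^1$ arcs, and exactly three arcs end at each junction [Franceschi, Pratelli and Stefani (2023), Theorem A].

The least $\tilde L$ is lower semicontinuous in the vector of areas. Indeed, from a family with nearly the right areas we can discard the sets whose target area is zero, shrink slightly, and add small distant discs. It also tends to infinity with the areas, while $g$ is bounded below. So $\tilde L+\sum g(|E_i|)$ attains a negative minimum over families of at most $M$ sets. Fix a minimizer, and let $E_0$ be the complement of its union.

Its boundary is connected. Otherwise, translate an innermost component, with the regions it encloses, until it first touches the rest. This preserves the areas, and either shortens the boundary or produces a minimizer with an inadmissible junction. The boundary is not a single closed curve, because $2\sqrt{14A}+g(A)\ge0$. Every arc separates two different sets $E_i$, so there are no bridges. Hence the boundary is a connected trivalent plane graph, and each face is bounded by a simple closed curve with at least two arcs.

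For a face contained in $E_i$, let $A$ be its area, $2p$ its $\sigma$-perimeter and $n$ its number of arcs. Put
$$j=n-6,\qquad s=A\,\frac{g(|E_i|)}{|E_i|},\qquad\delta=-g'(|E_i|)-\frac12 .$$
For faces in $E_0$ put $s=0$ and $\delta=-1/2$. Always $-1/2\le\delta\le1$ and $s\ge-3A/2$. Since $\sigma\le\tilde\sigma$,
$$\sum_{\text{faces}}(p+s)<0. \tag{9}$$

*Step 2: pressures and numbers of sides.* In this step $|\cdot|_\infty$ is length in the maximum norm. Call $\zeta,\zeta'\in\partial W$ *adjacent* if $\zeta'-\zeta\in\partial W$. Each $\zeta$ has exactly two adjacent points, because no side of $W$ parallel to $\zeta$ is longer than $\zeta$. For $0\le\lambda\le1$, the points
$$\pm(\lambda,2),\qquad\pm(2,1-\lambda),\qquad\pm(2-\lambda,-1-\lambda)$$
form a hexagon whose consecutive vertices are adjacent. They cut $\partial W$ into six arcs with $|\cdot|_\infty=2$. These points and their mirror images cover $\partial W$, so every adjacent pair bounds such an arc.

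Let $\tilde W$ have support function $\tilde\sigma$, and define adjacency on $\partial\tilde W$ in the same way. By compactness, if $\tilde\sigma$ is close enough to $\sigma$, the shorter arc between adjacent points has $|\cdot|_\infty$ within $0.02$ of 2, and $|\partial\tilde W|_\infty$ is within $0.02$ of 12.

Go counterclockwise round a bounded face, and put $\zeta=\nabla\tilde\sigma(\text{tangent})\in\partial\tilde W$. Let $\delta_e$ be the value of $\delta$ across the arc $e$. The first variation at the minimizer gives two conditions. Along $e$, $d\zeta$ is $\delta-\delta_e$ times the line element turned through a right angle. At a junction, the values of $\nabla\tilde\sigma$ on the three outgoing tangents sum to zero.

The map $\nabla\tilde\sigma$ is an odd, orientation-preserving homeomorphism from the directions to $\partial\tilde W$. So the junction condition makes all three angles less than $\pi$, and at each corner $\zeta$ jumps forward to an adjacent point. In total $\zeta$ goes once round $\partial\tilde W$. Therefore
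$$|12-2n|\le\sum_e|\delta-\delta_e|\,|e|_\infty+0.02(n+1).$$
If $j\ne0$, then $n+1\le8|j|$. So in all cases $1.84|j|\le\sum_e|\delta-\delta_e||e|_\infty$. Also $\sum_e|e|_\infty\le p$. The Cauchy–Schwarz inequality gives
$$1.84^2\,j^2/p\le\sum_e(2\delta^2+2\delta_e^2)\,|e|_\infty .$$
Summing over faces and using $4/1.84^2<1.2$, we obtain
$$\sum_{\text{bounded faces}}\frac{j^2}{12p}\le\sum_{\text{faces}}\frac{\delta^2p}{10}. \tag{10}$$

*Step 3: transfers between faces.* Orient the boundary of each face so that the face lies on the left. With $y_e$ as in Notation 1, put
$$Y^+=\sum_{y_e>0}\min(y_e,3),\qquad Y^-=\sum_{y_e<0}\min(-y_e,3),\qquad\theta=Y^--Y^+ .$$
For a bounded face define
$$H=p+s+\frac j4-\frac\theta2+\frac{j^2}{12p}-\frac{\delta^2p}{10}.$$
For the unbounded face omit the two terms in $j$.

The numbers $\theta$ sum to zero, because $y_e$ changes sign with the orientation. By Euler's formula, the sum of $j$ over the bounded faces is negative. Hence (9) and (10) give $\sum H<0$. We shall show that $H\ge0$ for every face.

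Lemma 7 gives $\min(|y_e|,3)\le\sqrt{3|y_e|}\le\sqrt{3/28}\,\ell_e$, so
$$\theta/2\le Y^-/2\le0.33p. \tag{11}$$
This settles the unbounded face. For a bounded face, $A\le B+\sum y_e$, and Lemma 7 gives
$$p^2\ge14(A+2Y^-). \tag{12}$$
If no $y_e$ exceeds 3, then $B\ge A+\theta$ and $Y\ge|\theta|$. If also $n\le7$, then
$$p^2\ge a(A+\theta)+c|\theta|. \tag{13}$$

*Step 4: thin faces and long boundaries.* We have $j/4+j^2/(12p)\ge-3p/16$. So if $p\ge4A$, then (11) gives
$$H\ge p\,(1-0.375-0.1875-0.33-0.1)>0 .$$
From now on $p<4A$, and then $A>7/8$ by (12).

The face may be only part of its set $E_i$. Put $A_0=\min(A,45/2)$ and $\delta_0=1-A_0/15$, so that $\delta_0\ge\delta$. We claim that
$$s-\delta^2p/10\ge g(A_0)-\delta_0^2p/10 .$$
If $A\ge45/2$, then $\delta=\delta_0$ and $s\ge g(A_0)$. Otherwise, since $g(x)/x$ is increasing and negative, comparison with $x=15(1-\delta)$ gives $s-g(A)\ge A(\delta_0-\delta)/2$. Also $\delta^2-\delta_0^2\le\delta_0-\delta$, because $\delta,\delta_0\ge-1/2$. The claim follows from $p<4A$.

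Inequalities (12) and (13) remain true when $A$ is decreased. So we may replace $(A,s,\delta)$ by $(A_0,g(A_0),\delta_0)$ and write
$$A=15z^2,\qquad\delta=1-z^2,\qquad0.24\le z\le\sqrt{3/2},$$
$$s=7.5\delta^2+7.5\delta-15=z\{7.5(z-1)^2(z+2)-15\}.$$
If $p\ge28$, then (11) and $j\ge-4$ give $H\ge2.76+7.5\delta+4.7\delta^2$. This is positive for $\delta\ge-1/2$.

*Step 5: the remaining faces.* Now $\sqrt{14A}\le p\le28$. Since $1/p\ge(30-p)/225$,
$$H\ge G:=\Big(1-\frac{\delta^2}{10}-\frac{j^2}{2700}\Big)p-\frac\theta2+s+J,\qquad J=\frac j4+\frac{j^2}{90}.$$
The expression $G$ increases with $j$ for $j\ge-4$. We distinguish three cases.

1. Some $y_e$ exceeds 3. Then $\theta\le Y^--3$. Replace $j$ by $-4$, replace $\theta$ by $Y^-$ and add $3/2$ to $J$.
2. No $y_e$ exceeds 3, and $n\ge8$. Replace $j$ by 2.
3. No $y_e$ exceeds 3, and $n\le7$. If $n\le3$, replace $j$ by $-4$.

These replacements do not increase $G$. In every case (12) gives $\theta\le(p^2-14A)/28$. In case 3, (13) also gives $\theta\le(p^2-aA)/(a\pm c)$, with the sign of $p^2-aA$.

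Substitute the smallest available bound for $\theta$. Then $G$ is a continuous, piecewise concave function of $p$, so it is enough to check the ends of the pieces. At $p=28$,
$$G\ge1.75+3.75\delta+4.7\delta^2>0 .$$
At the other ends write $p=\Lambda z$ and $\theta=-2\Gamma z^2$. In cases 1 and 2 there is just one such end, with $(\Lambda^2,\Gamma)=(210,0)$. In case 3 there are three. With $\gamma=(a-14)/(28-a-c)$, they are
$$(\Lambda^2,\Gamma)=\Big(210,\ \frac{7.5(a-14)}{a-c}\Big),\qquad(15a,\ 0),\qquad\big(210(1+2\gamma),\ -7.5\gamma\big).$$

At each end we have the identity
$$G/z=c_0+c_1(z-1)+c_2(z)(z-1)^2,$$
where
$$c_0=\Lambda\Big(1-\frac{j^2}{2700}\Big)-15+\Gamma+J,\qquad c_1=\Gamma-J,\qquad c_2(z)=7.5(z+2)-\frac{\Lambda(z+1)^2}{10}+\frac Jz .$$
Always $\Lambda\le19.5$. The sum of the first two terms of $c_2$ is concave, and exceeds $13.8$ at $z=0.24$ and at $z=1.225$. Hence $c_2(z)\ge13.8+\min(J,0)/0.24$.

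Table 2 lists the pairs $(c_0,|c_1|)$, with $c_0$ rounded down and $|c_1|$ rounded up. The entry $(0,0)$ is exact, and corresponds to the optimal hexagon.

TABLE 2

| Case | $j$ used | First end | Second end | Third end | $c_2\ge$ |
|---|---|---|---|---|---|
| 1 | $-4$ | (0.083, 0.68) | | | 10 |
| 2 | 2 | (0.014, 0.55) | | | 12.8 |
| 3, $n=7$ | 1 | (0.024, 0.02) | (0.003, 0.27) | (0.015, 0.57) | 12.8 |
| 3, $n=6$ | 0 | (0.027, 0.54) | (0, 0) | (0.027, 0.63) | 12.8 |
| 3, $n=5$ | $-1$ | (0.022, 1.02) | (0.003, 0.24) | (0.048, 0.74) | 12.8 |
| 3, $n=4$ | $-2$ | (0.085, 1.53) | (0.013, 0.46) | (0.165, 1.05) | 10 |
| 3, $n\le3$ | $-4$ | (0.249, 2.49) | (0.512, 0.83) | (0.504, 2.18) | 10 |

Every entry satisfies $c_1^2\le4c_0c_2$, so $G\ge0$. Thus $H\ge0$ for every face, which contradicts $\sum H<0$. $\square$
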